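# Tokenlog: Pure Differentially-Private Query Selection with a Query Pool, Instance-Optimal up to Constants in Privacy and Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A query log can be published with pure differential privacy only if the release sometimes contains queries that nobody issued. The Safelog framework draws such queries from a public query pool. Its privacy bound for choosing the released queries grows linearly with the number of queries kept per user, and it has no utility guarantee. We present Tokenlog, whose selection step is $\epsilon$-differentially private on any countable domain, places no limit on user activity, and needs only one sort and one scan of the log. Call a mechanism *faithful* if it releases each set of absent queries no more often than the pool contains that set. On every log, Tokenlog releases in expectation at least $1/250$ as many real queries as any faithful $(\epsilon/2)$-differentially private mechanism, even one designed for that log. The guaranteed fraction tends to 1 as the competitor's budget becomes small relative to $\epsilon$. Both statements hold for any public weighting of the queries. We also show that, for general weights, no faithful mechanism achieves a constant fraction when the two budgets are equal.

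## Introduction

Research on web search depends on query logs, but the logs reveal a great deal about the people in them. The AOL release showed that removing user names does not protect those people (Barbaro and Zeller 2006). Differential privacy does, and once the rows of an anonymized log are chosen, it is easy to attach private counts to them. The hard step is choosing the rows, because queries are arbitrary strings and one user may issue very many.

Safelog (Zhang et al. 2016) makes this step purely private by adding a query pool to the log. It keeps $q_f$ queries and $c_f$ clicks per user, and assumes that each possible query enters the pool with probability $p_g$. A query is released if its count plus Laplace noise of scale $b$ exceeds a threshold $K\ge1$. The main theorem of that paper bounds the privacy loss by

$$q_f\ln\alpha+\frac{q_f}{b_q}+\frac{c_f}{b_c}+\frac{q_f-1}{b_t},\qquad \alpha=\max\Big\{\frac{e^{1/b}}{p_g},\,1+\frac1{2e^{(K-1)/b}-1}\Big\}.\tag{1}$$

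The first term pays for selection. The other three pay for query, click and transition counts with noise scales $b_q,b_c,b_t$.

This leaves three problems. On an infinite domain, a common probability $p_g>0$ makes the expected output size infinite. The selection term charges for all $q_f$ queries of a user, including those too rare to be released and those popular enough to need no help. Finally, the theorem does not say how much another mechanism could have released.

Tokenlog addresses all three. Users receive tokens, the pool determines a random price for each query, and queries are bought with the tokens of the users who issued them. The number of tokens that a query consumes is capped independently of its popularity.

Our contributions are as follows. (1) We replace the term $q_f\ln\alpha$ by a parameter $\epsilon$ that depends neither on user activity nor on the pool, and the output is finite on any countable domain (Theorems 1 and 2). (2) Our main result is that, on every log and for any public weights, the selected set has at least $1/250$ of the expected weight that the best faithful $(\epsilon/2)$-private mechanism achieves. Against budget $\epsilon/\kappa$, the fraction tends to 1 as $\kappa$ grows (Theorem 3). (3) We prove that for general weights some gap between the budgets is necessary, regardless of running time (Theorem 4). (4) We give logs with $n$ users on which Tokenlog releases $n^{1-o(1)}$ real queries in expectation, while Safelog releases at most five under any parameters that meet the same selection budget and false-release probability (Proposition 5).

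## Related Work

Korolova et al. (2009) released queries and clicks with $(\epsilon,\delta)$-differential privacy. Götz et al. (2012) showed that pure privacy limits the accuracy of frequent items over large domains. With one record per user, pure-private sparse histograms with optimal worst-case error can now be computed efficiently (Balcer and Vadhan 2019; Kerschbaum, Lee, and Wu 2025), as can frequent prefixes (Lebeda and Wu 2026). These results do not address how a user with many queries should divide a privacy budget.

Under approximate privacy, with no absent items allowed, selection is called set union or partition selection. Adaptive weighting improves on fixed contribution limits (Gopi et al. 2020; Chen et al. 2025), and Dick, Joseph, and Raman (2026) prove guarantees on missing mass. An optimal mechanism exists when each user holds one item (Desfontaines et al. 2022). With several items per user, Dick et al. (2025) show that no mechanism is optimal on all datasets and that the achievable utility ratio degrades as users hold more items. Harrison and Manurangsi (2026) prove a related impossibility for Rényi privacy. Our benchmark consists of pure-private mechanisms and does not include those of this paragraph.

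The closest earlier result is by Ghazi et al. (2024), who build on individual privacy charging (Gupta et al. 2010; Kaplan, Mansour, and Stemmer 2021). Their ThreshMonitor algorithm is purely private. On a finite domain $X$ it finds heavy hitters with error $O(k\log|X|/\epsilon)$, provided that each user holds at most $k$ of them, where $k$ is a parameter. It charges every active holder of a reported item, and Proposition 5 shows that it can be far from optimal for every $k$. We know of no earlier selection mechanism that is within constant factors of all faithful pure-private mechanisms on every log.

We borrow several ideas. From Ghazi et al. we take threshold tests with one-sided noise, and the observation that subsampling turns one-sided privacy into two-sided privacy. Our tokens are a Poisson version of their subsampling. Following one displaced element until two runs coincide is an idea from the Reorder-Slice-Compute analysis of Cohen et al. (2023). Inequality (2) below is a packing argument in the style of Hardt and Talwar (2010), and faithfulness is a weighted form of the spread condition (Frankston et al. 2021). Comparing against a competitor with fewer resources follows Sleator and Tarjan (1985), and ordering by price per unit of value is the classical knapsack rule.

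## Background & Preliminaries

Let $X$ be a public countable set of *items*. For a search log these are all queries, query–URL pairs, and pairs of consecutive queries. A log $Q$ consists of finitely many users, each with a finite history of any length. User identifiers have a fixed total order. A user *holds* the items that occur in their history. We write $I(Q)$ for the set of items held by some user, and call the other items *absent*. For $T\subseteq X$, let $n_Q(T)$ be the number of users who hold at least one item of $T$.

**Definition** (Dwork et al. 2006). A mechanism $M$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\Pr[M(Q_1)\in E]\le e^\epsilon\Pr[M(Q_2)\in E]$ for every event $E$ and all logs $Q_1,Q_2$ that differ by adding or removing one user.

A *pool* is given by public probabilities $p_x\in(0,1)$ with $\sum_{x\in X}p_x<\infty$. It contains each item $x$ independently with probability $p_x$.

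**Definition.** A mechanism $M$ that outputs a finite subset of $X$ is *faithful* to the pool if, for every log $Q$ and every finite set $T$ of items absent from $Q$,
$$\Pr[T\subseteq M(Q)]\le\prod_{x\in T}p_x.$$

The condition restricts only absent items. It holds for any mechanism that releases absent items independently with probabilities at most $p_x$. On a finite domain, this includes ThreshMonitor and the selection step of Safelog with an independently drawn pool.

Deleting the $n_Q(T)$ holders makes every item of $T$ absent. Hence every faithful $\epsilon$-DP mechanism satisfies, for all $Q$ and all finite $T$,

$$\Pr[T\subseteq M(Q)]\le e^{\epsilon\,n_Q(T)}\prod_{x\in T}p_x.\tag{2}$$

Finally, each item has a public *value* $v_x>0$. The choice $v_x=1$ corresponds to releasing as many real items as possible.

## The Query Log Anonymization Algorithm

The algorithm uses a constant $\mu\in(1,2)$, which is $1.9$ unless stated otherwise. Let $\gamma=\ln(2/\mu)$. All random draws are independent.

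**Algorithm 1: Tokenlog**

*Input:* a log $Q$; the pool $p$; the values $v$; a selection budget $\epsilon>0$; count limits $q_f,c_f\ge1$; noise scales $b_q,b_c,b_t$.

1. Give each user a Poisson$(\epsilon)$ number of tokens, and list all tokens in the order of their owners. A token is *valid* for the items that its owner holds.
2. For each item $x$, draw an integer *price* $C_x\ge0$ and a real *markup* $G_x$ with
$$\Pr[C_x\le k]=\min\{1,p_x\mu^k\}\quad(k=0,1,\dots),\qquad\Pr[G_x>g]=e^{-\gamma g}\quad(g\ge0).$$
Let $H_x=C_x+G_x$. The *time* of $x$ is $H_x/v_x$.
3. Initialize $S$ as the set of absent items with price zero.
4. Visit the items of $I(Q)$ in increasing order of time. At item $x$, let $R$ be the number of unspent tokens valid for $x$. If $R\ge C_x$, add $x$ to $S$ and spend the first $\min\{R,\lfloor H_x\rfloor\}$ of these tokens. Otherwise reject $x$ and spend nothing.
5. From each history, keep the first $q_f$ queries, $c_f$ clicks and $q_f-1$ transitions *among those that belong to $S$*. Publish $S$ in a fixed order of $X$. Attach to each item its count plus Laplace noise of scale $b_q$, $b_c$ or $b_t$, according to its type.

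We call Steps 1–4 $\mathrm{Select}_\epsilon$. The limits $q_f$ and $c_f$ play no part in these steps.

The markup lets the algorithm favor cheap items while their exact prices stay hidden. Both the visiting order and the number of tokens spent are computed from $H_x$. Given $H_x$, the price affects only the decision on $x$.

## Query Pool Generation

Step 3 does not require enumerating $X$. Let $\pi$ be a public distribution with full support on $X$ that can be sampled and evaluated, such as a character-level language model. Draw a Poisson$(\lambda)$ number of samples from $\pi$. Each item then appears independently with probability
$$p_x=1-e^{-\lambda\pi(x)},$$
and $\sum_xp_x\le\lambda$. Keeping the sampled items that lie outside $I(Q)$ implements Step 3 exactly, so prices need to be drawn only for $I(Q)$. A typical price is about $\log_\mu(1/p_x)$, which makes unusual strings expensive.

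Apart from sampling the pool and evaluating $p$ and $v$ on $I(Q)$, selection takes $O(N\log N)$ operations on a log of $N$ records. Here real arithmetic and draws from standard distributions count as single operations.

## Proof of Differential Privacy

**Theorem 1.** For every countable domain, pool, choice of values and $\mu\in(1,2)$, Algorithm 1 is $\epsilon_{\rm tot}$-differentially private, where

$$\epsilon_{\rm tot}=\epsilon+\frac{q_f}{b_q}+\frac{c_f}{b_c}+\frac{q_f-1}{b_t}.\tag{3}$$

Its output is finite almost surely and contains at most $\sum_xp_x$ absent items in expectation.

Theorem 1 rests on the following statement about selection.

**Theorem 2.** In the same setting, $\mathrm{Select}_\epsilon$ is $\epsilon$-differentially private. It releases absent items independently with probabilities $p_x$, so it is faithful.

For a fixed $S$, adding a user changes the three count vectors of Step 5 by at most $q_f$, $c_f$ and $q_f-1$ in $\ell_1$ norm. Laplace noise of scale $b$ on a vector of sensitivity $\Delta$ costs $\Delta/b$, and costs add under adaptive composition (Dwork et al. 2006). Theorem 2 therefore gives (3). It also bounds the expected number of absent items by $\sum_xp_x<\infty$, which proves Theorem 1.

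### Proof of Theorem 2

*Proof.* An item with no valid token is released exactly when its price is zero, and it spends nothing. This is true whether or not the item belongs to $I(Q)$. The claim about absent items follows. It also follows that, given the tokens, the law of $S$ depends only on the ordered token list $\mathcal L$, with each token labeled by the items for which it is valid. We write $\Pr_{\mathcal L}$ for this law.

**1) One token.** Let $\mathcal L'$ be $\mathcal L$ with one token inserted anywhere. We show that for every event $E$,

$$\Pr\nolimits_{\mathcal L'}[S\in E]\le2\Pr\nolimits_{\mathcal L}[S\in E].\tag{4}$$

Only finitely many items have a valid token in $\mathcal L'$. The others are decided independently of these and in the same way under both lists, so we ignore them. Condition on all the remaining $H_x$. This fixes the visiting order, since ties have probability zero, and it leaves the prices independent.

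Fix an item $x$. Let $h=\lfloor H_x\rfloor$, and let $w(k)=\Pr[C_x=k]$ before conditioning. By the definition of the price, $w(1)\le(\mu-1)w(0)$ and $w(k+1)\le\mu w(k)$ for $k\ge1$. After conditioning, the price has mass function $f(k)\propto w(k)e^{\gamma k}$ on $\{0,\dots,h\}$. Since $e^\gamma=2/\mu$,
$$f(1)\le(2-2/\mu)f(0)\le f(0),\qquad f(k+1)\le2f(k)\quad(k\ge1).$$

Let $F(c)=\sum_{k\le c}f(k)$. We claim that $f(c+1)\le F(c)$ for all $c\ge0$. The case $c=0$ was just shown. For $c\ge1$, induction gives $f(c+1)\le2f(c)\le f(c)+F(c-1)=F(c)$. Thus

$$F(c+1)\le2F(c)\ \text{ for all }c\ge0,\qquad F(c)=1\ \text{ for }c\ge h.\tag{5}$$

Now fix a sequence of accept and reject decisions. Spending depends only on the decisions and on the $H_x$, so the sequence determines the unspent tokens at every step under both lists. Its probability is a product with one factor per item: $F(R)$ for an acceptance and $1-F(R)$ for a rejection.

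Suppose that, just before $x$, the unspent list of the second run equals that of the first run with one extra token $z$ inserted. This holds at the start. If $z$ is not valid for $x$, the two factors agree and the same tokens are spent. Otherwise the runs have $c$ and $c+1$ valid tokens for some $c$, and there are three cases.

i) *The item is rejected.* Then $1-F(c+1)\le1-F(c)$, and nothing is spent.

ii) *The item is accepted and $c\ge h$.* Both factors equal 1, and both runs spend their first $h$ valid tokens. If $z$ is not spent, it remains the extra token. If $z$ is spent, the second run keeps the $h$-th valid token of the first run, which becomes the new extra token.

iii) *The item is accepted and $c<h$.* By (5), the second factor is at most twice the first. Both runs spend all their valid tokens, including $z$. The lists are now equal, so all later factors agree.

Only case iii) can make the second factor larger, and it occurs at most once. Summing over decision sequences and averaging over the $H_x$ proves (4).

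**2) One user.** Let $Q_2$ be $Q_1$ with one more user, who receives $Z\sim\mathrm{Poisson}(\epsilon)$ tokens. Let $P_i=\Pr[\mathrm{Select}_\epsilon(Q_i)\in E]$. Conditioned on $Z=0$, the two outputs have the same law. Conditioned on $Z=j$, we apply (4) $j$ times. Therefore
$$e^{-\epsilon}P_1=\Pr[Z=0]\,P_1\le P_2\le\mathbb E[2^Z]\,P_1=e^\epsilon P_1.\qquad\blacksquare$$

## Utility Function and Instance Optimality

The utility of a selection mechanism is the expected value of the real items that it releases:
$$U(M,Q)=\sum_{x\in I(Q)}v_x\Pr[x\in M(Q)].$$
Let $\mathrm{OPT}_\epsilon(Q)$ be the supremum of $U(M,Q)$ over all faithful $\epsilon$-DP mechanisms. The supremum is taken separately for each log, so the competitor may be designed for $Q$. Its running time is unrestricted.

**Theorem 3.** The following hold for every countable domain, pool, choice of public values, $\epsilon>0$ and log $Q$.

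(a) With $\mu=1.9$,
$$U(\mathrm{Select}_\epsilon,Q)\ge\tfrac1{250}\,\mathrm{OPT}_{\epsilon/2}(Q).$$

(b) With $\mu=1.9$, for every $\eta\in(0,1/4)$ and $\kappa=400\,\eta^{-3}\ln(1/\eta)$,
$$U(\mathrm{Select}_\epsilon,Q)\ge(1-4\eta)\,\mathrm{OPT}_{\epsilon/\kappa}(Q).$$

(c) For every $\kappa>1/\ln2\approx1.443$ there are $\mu\in(1,2)$ and $\rho>0$, depending only on $\kappa$, such that $U(\mathrm{Select}_\epsilon,Q)\ge\rho\,\mathrm{OPT}_{\epsilon/\kappa}(Q)$.

We use two lemmas. The first bounds the utility of any competitor in terms of arbitrary numbers attached to users and items. We will later choose these numbers from the average behavior of our algorithm.

**Lemma 1.** Let $M$ be faithful and $\epsilon'$-DP, and let $\theta>0$. Fix any $\tau_u\in(0,\infty]$ for each user $u$ and any $t_x\in(0,\infty)$ for each $x\in I(Q)$. Let $c_x$ be the number of holders $u$ of $x$ with $\tau_u>t_x$. Then
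$$U(M,Q)\le\frac{\epsilon'}\theta\sum_u\frac1{\tau_u}+\sum_{x\in I(Q)}v_x\min\big\{1,\ p_xe^{\epsilon'c_x+\theta t_xv_x}\big\}.$$

*Proof.* Put $d_x=\theta t_xv_x$, and let $Y$ be the set of $x\in I(Q)$ with $p_xe^{\epsilon'c_x+d_x}<1$. An item outside $Y$ contributes at most $v_x$ to the utility, which is its term in the bound.

For $t>0$, let $Y_t=\{x\in Y:t_x\le t\}$, and let $N_t$ be the number of users with $\tau_u\le t$. A holder of $x\in Y_t$ is either counted in $N_t$ or has $\tau_u>t\ge t_x$. Hence $n_Q(T)\le N_t+\sum_{x\in T}c_x$ for every $T\subseteq Y_t$. Expanding a product and applying (2),

$$\begin{aligned}\mathbb E\exp\Big(\sum_{x\in Y_t\cap M(Q)}d_x\Big)&=\sum_{T\subseteq Y_t}\Pr[T\subseteq M(Q)]\prod_{x\in T}(e^{d_x}-1)\\&\le e^{\epsilon'N_t}\prod_{x\in Y_t}\big(1+p_xe^{\epsilon'c_x}(e^{d_x}-1)\big).\end{aligned}$$

Take logarithms. Jensen's inequality, $\ln(1+y)\le y$ and $e^d-1\le de^d$ give
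$$\sum_{x\in Y_t}d_x\Pr[x\in M(Q)]\le\epsilon'N_t+\sum_{x\in Y_t}d_x\,p_xe^{\epsilon'c_x+d_x}.$$

Multiply by $1/(\theta t^2)$ and integrate over $t>0$. The coefficient $d_x$ becomes $d_x/(\theta t_x)=v_x$, and $\epsilon'N_t$ becomes $(\epsilon'/\theta)\sum_u1/\tau_u$. This bounds the contribution of $Y$ as claimed. ∎

The second lemma bounds our own release probabilities. Let $a_x=\Pr[x\in S]$. Let $R_x(t)$ be the number of tokens valid for $x$ that are unspent after all items of time at most $t$ have been visited. This number depends on the price of $x$, but the dependence does no harm.

**Lemma 2.** For $x\in I(Q)$, $t>0$ and every integer $k\ge0$,
$$a_x\ge\Pr[C_x\le k,\ H_x\le v_xt]\cdot\Pr[R_x(t)\ge k].$$

*Proof.* Call the first factor $\phi$. Consider a second run that skips $x$ and otherwise uses the same random choices. Let $E$ be the event that, in this run, at least $k$ tokens valid for $x$ are unspent after time $t$. Then $E$ is independent of $(C_x,G_x)$.

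The two runs agree until $x$ is visited. So $x$ is accepted whenever $E$ holds, $C_x\le k$ and $H_x\le v_xt$. If $x$ is rejected, the runs agree throughout. Hence $R_x(t)\ge k$ implies that $E$ holds or $x\in S$. Consequently,
$$a_x\ge\phi\Pr[E]+\Pr[x\in S,\ \text{not }E]\ge\phi\Pr[E\text{ or }x\in S]\ge\phi\Pr[R_x(t)\ge k].\qquad\blacksquare$$

### Proof of Theorem 3

*Proof.* Let $A=U(\mathrm{Select}_\epsilon,Q)=\sum_{x\in I(Q)}v_xa_x$, and let $M$ be faithful and $(\epsilon/\kappa)$-DP. The parameters $\sigma\in(0,1)$ and $\theta,g>0$ will be chosen in parts 4) and 5).

**1) Times for users.** Let $s_u(t)$ be the expected number of tokens of user $u$ that are spent on items of time at most $t$. There are finitely many items in $I(Q)$ and their times have no atoms. So $s_u$ is continuous and nondecreasing, with $s_u(0)=0$. Define the deterministic number
$$\tau_u=\sup\{t:s_u(t)\le\sigma\epsilon\}\in(0,\infty].$$
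Then $s_u(t)\le\sigma\epsilon$ for all finite $t\le\tau_u$, and $s_u(\tau_u)=\sigma\epsilon$ if $\tau_u$ is finite.

Give weight $1/t$ to a token spent at time $t$. An accepted item $x$ spends at most $H_x$ tokens at time $H_x/v_x$, so these tokens weigh at most $v_x$ in total. The expected total weight is therefore at most $A$. The tokens of user $u$ have expected weight at least $\sigma\epsilon/\tau_u$. Thus

$$\sum_u\frac1{\tau_u}\le\frac A{\sigma\epsilon}.\tag{6}$$

**2) Times for items.** For $x\in I(Q)$, consider the function
$$t\mapsto v_xt-g-\epsilon\cdot\#\{\text{holders }u\text{ of }x:\tau_u>t\}.$$
It is increasing, right-continuous, negative at 0 and unbounded. Let $t_x>0$ be the first point at which it is nonnegative, and put $m_x=v_xt_x-g$. Let $B_x$ be the set of holders with $\tau_u\ge t_x$, put $m'_x=\epsilon|B_x|$, and let $c_x$ be as in Lemma 1. The value and the left limit of the function at $t_x$ give
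$$0\le\epsilon c_x\le m_x\le m'_x.$$

Lemma 1 with $\epsilon'=\epsilon/\kappa$, together with (6), now yields

$$U(M,Q)\le\frac A{\kappa\theta\sigma}+\sum_{x\in I(Q)}v_xy_x,\qquad y_x=\min\big\{1,\ p_xe^{(1/\kappa+\theta)m_x+\theta g}\big\}.\tag{7}$$

**3) Release probabilities.** It remains to compare $y_x$ with $a_x$. Fix $x$ and write $m=m_x$ and $m'=m'_x$. Let $Z$ be the number of tokens given to $B_x$, and let $W$ be the number of these that are spent by time $t_x$. The set $B_x$ is deterministic, so $Z\sim\mathrm{Poisson}(m')$. By the definition of $\tau_u$, we have $\mathbb EW\le\sigma m'$. Also, $R_x(t_x)\ge Z-W$.

Let $k$ be an integer with $0\le k\le m$. If $C_x\le k$ and $G_x\le g$, then $H_x\le m+g=v_xt_x$. By Lemma 2,

$$a_x\ge\min\{1,p_x\mu^k\}\,\big(1-(\mu/2)^g\big)\,\Pr[Z-W\ge k].\tag{8}$$

**4) Parts (a) and (c).** Suppose that $\beta\in(0,1)$ satisfies $1/\kappa+\theta\le\beta\ln\mu$ and $\sigma<(1-\beta)/2$. Take $k=\lfloor\beta m\rfloor$. Then
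$$y_x\le\mu e^{\theta g}\min\{1,p_x\mu^k\}.$$

A Poisson variable with integer mean $j$ has median $j$ (see Choi 1994), and Poisson variables increase stochastically with their mean. Hence $\Pr[Z\ge\lfloor m'\rfloor]\ge1/2$. By Markov's inequality, $W\le(1-\beta)m'$ except with probability at most $\sigma/(1-\beta)$. When both events occur,
$$Z-W\ge\lfloor m'\rfloor-\lfloor(1-\beta)m'\rfloor\ge\lfloor\beta m'\rfloor\ge k.$$

Combining this with (7) and (8),

$$U(M,Q)\le A\left[\frac1{\kappa\theta\sigma}+\frac{\mu e^{\theta g}}{\big(1-(\mu/2)^g\big)\big(\frac12-\frac\sigma{1-\beta}\big)}\right].\tag{9}$$

For (c), choose $\mu<2$ and $\beta<1$ with $\beta\ln\mu>1/\kappa$. Set $\theta=\beta\ln\mu-1/\kappa$, $\sigma=(1-\beta)/4$ and $g=1$. The bracket in (9) then depends only on $\kappa$.

For (a), take $\kappa=2$, $\mu=1.9$, $\beta=0.88$, $\theta=0.064$, $\sigma=0.045$ and $g=10$. The conditions hold because $0.88\ln1.9>0.564$ and $0.045<0.06$. The first term in the bracket is less than 174. Since $e^{0.64}<1.9$ and $0.95^{10}<0.6$, the second is less than $1.9^2/(0.4\cdot0.125)=72.2$. Their sum is less than 250.

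**5) Part (b).** Let $\ell=\ln(1/\eta)>1$, and set $\theta=\eta/(100\ell)$, $\sigma=\eta/4$ and $g=20\ell$. Then
$$\frac1{\kappa\theta\sigma}=\eta,\qquad\frac1\kappa\le\theta\le\frac1{400},\qquad0.95^g\le\eta.$$
The exponent in $y_x$ is at most $\theta(2m+20\ell)$. We show that $a_x\ge(1-3\eta)y_x$.

If $m\le32\ell$, the exponent is at most $\eta$. An item of price zero is always accepted, so $a_x\ge p_x\ge e^{-\eta}y_x$.

If $m>32\ell$, the exponent is at most $3\theta m\le m/100$. Take $k=\lfloor m/2\rfloor$. Then $k\ln\mu\ge(m/2-1)/2\ge m/5$, so $y_x\le\min\{1,p_x\mu^k\}$. The Chernoff bound gives $\Pr[Z<3m'/4]\le e^{-m'/32}\le\eta$, and Markov's inequality gives $\Pr[W>m'/4]\le\eta$. Outside these two events, $Z-W\ge m'/2\ge k$. By (8), $a_x\ge(1-\eta)(1-2\eta)y_x$.

Substituting into (7),
$$U(M,Q)\le A\Big(\eta+\frac1{1-3\eta}\Big)\le A\,\frac{1+\eta}{1-3\eta}\le\frac A{1-4\eta}.\qquad\blacksquare$$

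## Privacy-Utility Trade-off

Both results in this section use the following simple competitor. Fix a finite ordered set $J\subseteq X$, and assign each user to the first item of $J$ that the user holds, if there is one. If $c$ users are assigned to $x\in J$, release $x$ independently with odds $e^{\epsilon c}p_x/(1-p_x)$. One user multiplies the odds of at most one item by $e^\epsilon$, so this mechanism is $\epsilon$-DP. It is faithful, and it releases $x$ with probability at least $1/2$ whenever $p_xe^{\epsilon c}\ge1$.

### Equal Budgets

Theorem 3 gives the competitor a smaller budget. For general values this cannot be avoided.

**Theorem 4.** For every $\epsilon>0$ and $\rho\in(0,1)$ there are a finite domain, a pool and public values for which no faithful $\epsilon$-DP mechanism $M$ satisfies $U(M,Q)\ge\rho\,\mathrm{OPT}_\epsilon(Q)$ on all logs $Q$.

*Proof.* Let $X=\{1,\dots,m\}$ with $m\ge3$, and set
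$$B=256/\rho^2,\qquad r_i=\lceil\ln(Bi)/\epsilon\rceil,\qquad n=\sum_{i=1}^mr_i,\qquad v_i=i^{-1/2},\qquad p_i=e^{-\epsilon(n-r_i)}.$$
The log $Q$ has $m$ groups. Group $i$ has $r_i$ users, each holding every item except $i$. Let $Q_i$ be $Q$ without group $i$. Suppose that $M$ has the stated guarantee.

On $Q$ and on each $Q_i$, inequality (2) shows that two distinct items $j,l$ are released together with probability at most
$$e^{-\epsilon(n-r_j-r_l)}\le256^{-(m-2)}\le m^{-2}.$$
Since $s\le1+\binom s2$ for all integers $s\ge0$, the expected output size on each of these logs is at most 2.

In $Q_i$, item $i$ has $n-r_i$ holders. The simple competitor with $J=\{i\}$ gives $\mathrm{OPT}_\epsilon(Q_i)\ge v_i/2$, so $U(M,Q_i)\ge\rho v_i/2$.

Each item $j\ne i$ has $n-r_i-r_j$ holders in $Q_i$. By (2), it is released with probability at most $e^{-\epsilon r_i}\le1/(Bi)$. The items $j\ne i$ with $j\le Bi$ have total value at most $2\sqrt{Bi}$, so they contribute at most $2/\sqrt{Bi}=\rho v_i/8$. The items $j>Bi$ each have value below $1/\sqrt{Bi}$, so by the size bound they also contribute at most $\rho v_i/8$. It follows that $\Pr[i\in M(Q_i)]\ge\rho/4$.

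Adding group $i$ back, one user at a time,
$$\Pr[i\in M(Q)]\ge\frac\rho4e^{-\epsilon r_i}\ge\frac\rho{4e^\epsilon Bi}.$$
Summing over $i$ gives $2\ge\rho\ln m/(4e^\epsilon B)$, which is false for large $m$. ∎

### Comparison with Earlier Algorithms

We now show that neither Safelog nor ThreshMonitor has a guarantee like Theorem 3(a), even if its activity limit is tuned to the log.

ThreshMonitor samples each user with probability $1-e^{-\epsilon}$ and scans the domain in a fixed order. It reports an item if the number of active holders, plus exponential noise of rate $(\ln2)/k$, exceeds a threshold. A user becomes inactive once $k$ of their items have been reported. The threshold $k\log_2(1/p)$ makes it release each absent item with probability $p$.

Fix $\epsilon>0$ and a large integer $L$. Let $r=\lfloor e^{0.3\epsilon L}\rfloor$. The domain consists of four common queries followed by $r$ group queries, all with value 1 and pool probability $p=e^{-\epsilon L/2}$. The log has $r$ groups of $L$ users. Each user issues the four common queries and then the query of their group. There are $n=rL$ users, so $r=n^{1-o(1)}$ as $L\to\infty$.

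**Proposition 5.** On this log, $\mathrm{Select}_\epsilon$ has utility at least $r/500$. Safelog has utility at most 5 under any parameters for which $q_f\ln\alpha\le\epsilon$ and absent queries are released with probability at most $p$. ThreshMonitor, with the above order and threshold, has utility at most $5+o(1)$ for every $k$.

*Proof.* Run the simple competitor with budget $\epsilon/2$ on the group queries. This gives $\mathrm{OPT}_{\epsilon/2}\ge r/2$, and Theorem 3(a) gives the first claim.

For Safelog, the condition on absent queries reads $p_ge^{-K/b}/2\le p$. If $q_f\le4$, each group query is discarded by the activity limit and is released with probability at most $p\le1/r$. If $q_f\ge5$, its release probability is at most
$$\tfrac12e^{(L-K)/b}\le p\,e^{L/b}/p_g\le p\,\alpha^L\le p\,e^{\epsilon L/5}\le1/r.$$
The common queries contribute at most 4.

For ThreshMonitor with $k\ge5$, let $D$ be the number of sampled holders of a group query. Since $2^{1/k}-1\le1/k$, that query is released with probability at most $p\,\mathbb E[2^{D/k}]\le pe^{\epsilon L/k}\le1/r$. If $k\le4$, the threshold is $O(L)$, and the number of sampled users exceeds it except with probability $e^{-\Omega(rL)}$. When it does, the first $k$ common queries are reported and all users become inactive. Each group query is then released with probability $p$. The utility is at most $4+rp+re^{-\Omega(rL)}\le5+o(1)$. ∎

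## Conclusions

With a public query pool, one efficient pure-private selection algorithm is within constant factors, in privacy and in utility, of every faithful pure-private mechanism on every log. The factors do not depend on the domain, the pool, the values or the activity of the users.

The guarantee concerns the expected total value of the selected items. It does not promise that a particular query is released, and it does not cover the accuracy of the counts or retrieval measures such as nDCG. Our constants are large, and we have not evaluated the algorithm on real logs. For general values, a constant fraction of $\mathrm{OPT}_{\epsilon/\kappa}$ is achievable for every $\kappa>1/\ln2$ and impossible for $\kappa=1$. The range $1<\kappa\le1/\ln2$ remains open.

## References

Balcer, V., and Vadhan, S. 2019. Differential privacy on finite computers. *Journal of Privacy and Confidentiality* 9(2).

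Barbaro, M., and Zeller, T. 2006. A face is exposed for AOL searcher no. 4417749. *New York Times*.

Chen, J. Y.; Cohen-Addad, V.; Epasto, A.; and Zadimoghaddam, M. 2025. Scalable private partition selection via adaptive weighting. arXiv:2502.08878.

Choi, K. P. 1994. On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* 121(1):245–251.

Cohen, E.; Lyu, X.; Nelson, J.; Sarlós, T.; and Stemmer, U. 2023. Optimal differentially private learning of thresholds and quasi-concave optimization. In *STOC '23*.

Desfontaines, D.; Voss, J.; Gipson, B.; and Mandayam, C. 2022. Differentially private partition selection. *Proceedings on Privacy Enhancing Technologies* 2022(1).

Dick, T.; Joseph, M.; and Raman, V. 2026. Missing mass for differentially private domain discovery. arXiv:2603.14016.

Dick, T.; Kaplan, H.; Kulesza, A.; Stemmer, U.; Sun, Z.; and Suresh, A. T. 2025. Private set union with multiple contributions. In *NeurIPS '25*.

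Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC '06*.

Frankston, K.; Kahn, J.; Narayanan, B.; and Park, J. 2021. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194(2):475–495.

Ghazi, B.; Kamath, P.; Kumar, R.; Manurangsi, P.; and Sealfon, A. 2024. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In *ICML '24*.

Gopi, S.; Gulhane, P.; Kulkarni, J.; Shen, J. H.; Shokouhi, M.; and Yekhanin, S. 2020. Differentially private set union. In *ICML '20*.

Götz, M.; Machanavajjhala, A.; Wang, G.; Xiao, X.; and Gehrke, J. 2012. Publishing search logs: A comparative study of privacy guarantees. *IEEE Trans. Knowl. Data Eng.* 24(3):520–532.

Gupta, A.; Ligett, K.; McSherry, F.; Roth, A.; and Talwar, K. 2010. Differentially private combinatorial optimization. In *SODA '10*.

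Hardt, M., and Talwar, K. 2010. On the geometry of differential privacy. In *STOC '10*.

Harrison, C., and Manurangsi, P. 2026. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.

Kaplan, H.; Mansour, Y.; and Stemmer, U. 2021. The sparse vector technique, revisited. In *COLT '21*.

Kerschbaum, F.; Lee, S.; and Wu, H. 2025. Optimal pure differentially private sparse histograms in deterministic linear time. arXiv:2507.17017.

Korolova, A.; Kenthapadi, K.; Mishra, N.; and Ntoulas, A. 2009. Releasing search queries and clicks privately. In *WWW '09*.

Lebeda, C. J., and Wu, H. 2026. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

Sleator, D. D., and Tarjan, R. E. 1985. Amortized efficiency of list update and paging rules. *Commun. ACM* 28(2):202–208.

Zhang, S.; Yang, H.; Singh, L.; and Xiong, L. 2016. Safelog: Supporting web search and mining by differentially-private query logs. In *AAAI Fall Symposium on Privacy and Language Technologies*, Technical Report FS-16-04.
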